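\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\let\le=\leqslant
\let\ge=\geqslant

\begin{document}
\title{Image randomness by projecting the graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a computable distribution on the Cantor space, and let $F$ be a layerwise computable mapping from the $P$-random sequences to the Cantor space. It is known that the image distribution $Q$ is computable and that $F$ maps the Martin-L\"of $P$-random sequences onto the Martin-L\"of $Q$-random ones. The two inclusions are usually proved by different constructions. We give a short proof in which they are the two projections of one effectively closed part of the graph of $F$. The same sets give the known quantitative versions, for both probability-bounded and expectation-bounded deficiency.
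\end{abstract}

\section{Introduction}

Suppose that a source produces a bit sequence $\alpha$ with a computable distribution $P$, and a device converts it into a sequence $\beta=F(\alpha)$, whose distribution we call $Q$. An observer who sees the whole experiment should be satisfied if the input is $P$-random, the output is $Q$-random, and the device has worked correctly. What about an observer who sees only one of the two sequences, and finds it random? One would like to assure this observer that there is a way to fill in the hidden sequence that satisfies the first one.

When the visible sequence is the input, this assurance is called \emph{randomness conservation}: $F(\alpha)$ is random whenever $\alpha$ is. When it is the output, it is called \emph{no randomness from nothing}: a random $\beta$ has a random preimage. Together they form the \emph{image randomness} property. Described in this way, the two statements differ only in which coordinate of the pair $(\alpha,\beta)$ is hidden. In this note we prove them in that form.

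For Martin-L\"of randomness and almost everywhere computable mappings the property is classical. Conservation goes back to Levin, and the converse is attributed to Shen; see~\cite{rute} for the history and~\cite{bp,cp} for proofs. Layerwise computable mappings were introduced by Hoyrup and Rojas~\cite{hr1,hr2}, and Rute~\cite{rute} credits the extension to these mappings to \cite[Proposition~5]{hr2}. The statement we prove is the main theorem of Bienvenu, Hoyrup and Shen \cite[Theorem~5]{bhs}.

The proofs in~\cite{bp,cp,bhs} use two constructions. For conservation, a $Q$-test is pulled back along $F$. In the layerwise case it has to be pulled back along machines that may print a finite or a wrong output, and the errors have to be accounted for. For the converse, one shows that the $F$-images of the complements of the levels of a universal $P$-test are effectively closed. In addition, the computability of $Q$ is derived in~\cite{bhs} from a description of $F$ by machines with rewritable output, which takes three preliminary propositions.

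Here there is one construction. We remove from the graph of $F$ the pairs in which either component is covered by the $n$th level of a universal test. What remains is effectively closed, since a wrong output bit is noticed in finite time. Its two projections are therefore effectively closed, and they have large measure, so every random sequence belongs to the appropriate projection for some~$n$. No test is pulled back, and no lemma on images under partial mappings is needed. The computability of $Q$ is read directly from the definition.

The ingredients are old. The projection lemma is standard effective compactness; its version for functions appears in~\cite[Section~7]{bghrs}. Our second projection, taken alone, is essentially the usual proof of no randomness from nothing. The passage to pairs $(\alpha,F(\alpha))$ was used by Rute~\cite{rute} for computable randomness, together with conditional measures. Closed relations and couplings were used to transfer randomness in~\cite{sparse} and in \cite[Section~4.5]{bhs}. What we add is the observation that cutting the graph by \emph{both} universal tests makes one argument prove both inclusions.

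Section~\ref{sec:layerwise} contains the definitions and the projection lemma, and Section~\ref{sec:main} contains the proof. The only result of algorithmic randomness quoted there is the existence of universal tests. In Section~\ref{sec:remarks} we get the two quantitative versions of~\cite{bhs} from the same sets. We do not treat the separate result of that paper on many-valued mappings.

\section{Layerwise computable mappings and projections}\label{sec:layerwise}

We write $\Omega=\{0,1\}^{\mathbb N}$, and $x\Omega$ for the \emph{interval} of all sequences that begin with the string~$x$. A subset of $\Omega$ is \emph{effectively open} if it is the union of a computably enumerable family of intervals. For subsets of $\Omega\times\Omega$ we use rectangles $x\Omega\times y\Omega$ instead. The complements of these sets are \emph{effectively closed}. A probability distribution $P$ on $\Omega$ is \emph{computable} if $P(x\Omega)$ can be computed to any precision from $x$. In that case the $P$-measure of an effectively open set can be computably approximated from below, by the measures of finite unions of its intervals.

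Let $P$ be computable. A \emph{$P$-test} is a decreasing sequence $(U_n)_{n\ge1}$ of uniformly effectively open sets with $P(U_n)\le 2^{-n}$. A sequence is (Martin-L\"of) \emph{$P$-random} if for each $P$-test it lies outside some level of that test. By a theorem of Martin-L\"of~\cite{ml}, there is a \emph{universal} $P$-test $(U_n)$: for each $P$-test $(W_n)$ there is a constant $c$ such that $W_{n+c}\subset U_n$ for all~$n$. In particular, a sequence that lies outside one level of a universal test is random.

A mapping $F$ from the set of $P$-random sequences to $\Omega$ is \emph{layerwise computable} if there are a $P$-test $(U_n)$ and a computable sequence of machines $M_n$ with write-only output such that $M_n$ prints $F(\alpha)$ on every $P$-random input $\alpha\notin U_n$. On other inputs $M_n$ may print anything, finite or infinite.

We may take $(U_n)$ to be universal: choose any universal test $(U'_n)$, and replace $U_n$ by $U_{n+1}\cup U'_{n+1}$ and $M_n$ by $M_{n+1}$. With this convention,
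\begin{equation}\label{eq:layer}
\text{if $\alpha\notin U_n$, then $\alpha$ is $P$-random and $M_n$ prints $F(\alpha)$ on input $\alpha$.}
\end{equation}

Compactness enters the proof only through the following standard fact.

\begin{lemma}\label{lem:projection}
Both projections of an effectively closed set $G\subset\Omega\times\Omega$ are effectively closed, uniformly in $G$.
\end{lemma}

\begin{proof}
Enumerate rectangles whose union is the complement of $G$. A sequence $\alpha$ is outside the first projection exactly when these rectangles cover $\{\alpha\}\times\Omega$, and then finitely many of them do. So the complement of the first projection is the union of the sets $\bigcap_j x_j\Omega$, taken over all finite families of enumerated rectangles $x_j\Omega\times y_j\Omega$ with $\bigcup_j y_j\Omega=\Omega$. These families can be enumerated, and each intersection is an interval or is empty. The second projection is symmetric.
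\end{proof}

\section{Image randomness}\label{sec:main}

Let $P$ be a computable distribution on $\Omega$, and let $F$ be layerwise computable, with $U_n$ and $M_n$ as in~\eqref{eq:layer}. The closed sets $\Omega\setminus U_n$ exhaust the domain of $F$, which has measure~$1$, and $F$ is continuous on each of them. Hence $F$ is measurable, and $Q(X)=P(F^{-1}(X))$ is a probability distribution on $\Omega$.

\begin{theorem}\label{th:main}
For a computable $P$, a layerwise computable $F$ and the image distribution~$Q$, the following hold.

\textup{\textbf{(i)}}~$Q$ is computable.

\textup{\textbf{(ii)}}~The $F$-image of every $P$-random sequence is $Q$-random.

\textup{\textbf{(iii)}}~Every $Q$-random sequence is the $F$-image of a $P$-random sequence.
\end{theorem}

\begin{proof}
\textbf{(i)} Let $D_n(u)$ be the effectively open set of inputs on which the output of $M_n$ begins with the string $u$. It agrees with $F^{-1}(u\Omega)$ outside $U_n$, so $|P(D_n(u))-Q(u\Omega)|\le 2^{-n}$. Thus
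$$
Q(u\Omega)=\sup_n\,\bigl(P(D_n(u))-2^{-n}\bigr)
$$
can be computably approximated from below, uniformly in $u$. These numbers add up to~$1$ over the strings of any given length, so they can be approximated from above as well.

\textbf{(ii)} and \textbf{(iii)} By (i) there is a universal $Q$-test $(V_n)$. Consider the increasing sets
$$
G_n=\{(\alpha,\beta)\mid \alpha\notin U_n,\ \ \beta\notin V_n,\ \ \beta=F(\alpha)\}.
$$
Each pair in $G_n$ consists of a $P$-random sequence and its image, and this image is $Q$-random. So it suffices to show that every $P$-random sequence lies in the first projection $A_n$ of some $G_n$, and every $Q$-random sequence lies in the second projection $B_n$ of some $G_n$.

By~\eqref{eq:layer}, a pair $(\alpha,\beta)$ is outside $G_n$ if and only if $\alpha\in U_n$, or $\beta\in V_n$, or $M_n$ on input $\alpha$ prints a bit that differs from the corresponding bit of $\beta$. Each of these events is detected in finite time from finite prefixes of $\alpha$ and $\beta$. So the sets $G_n$ are uniformly effectively closed, and by Lemma~\ref{lem:projection} so are $A_n$ and $B_n$.

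Since $Q$ is the image of $P$,
\begin{equation}\label{eq:large}
P\{\alpha\mid(\alpha,F(\alpha))\notin G_n\}\le P(U_n)+Q(V_n)\le 2\cdot2^{-n}.
\end{equation}
When $(\alpha,F(\alpha))\in G_n$, we have both $\alpha\in A_n$ and $F(\alpha)\in B_n$. Hence the sets $\Omega\setminus A_{n+1}$ form a $P$-test and the sets $\Omega\setminus B_{n+1}$ form a $Q$-test. A $P$-random sequence escapes the first test and a $Q$-random sequence escapes the second, as required.
\end{proof}

\section{Remarks and quantitative versions}\label{sec:remarks}

We keep the assumptions and the notation of Section~\ref{sec:main}. Below, an infimum over the condition $F(\alpha)=\beta$ ranges over $P$-random $\alpha$, and equals $+\infty$ if there is no such $\alpha$. All constants are independent of $\alpha$ and $\beta$.

\subsection{Probability-bounded deficiency}

Let $d_P(\alpha)$ be the number of levels $U_n$ that contain $\alpha$, and let $d_Q(\beta)$ be the number of levels $V_n$ that contain $\beta$. These are the \emph{probability-bounded deficiencies}. Another choice of universal tests changes them by $O(1)$. The next statement is \cite[Theorem~6]{bhs}.

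\begin{theorem}\label{th:probability}
For $P$, $F$, $Q$ as in Theorem~\textup{\ref{th:main}} and every $\beta\in\Omega$,
$$
d_Q(\beta)=\inf\{d_P(\alpha)\mid F(\alpha)=\beta\}+O(1).
$$
\end{theorem}

\begin{proof}
Apply universality to the two tests built above. We get a constant $c$ such that $\Omega\setminus U_n\subset A_{n+c}$ and $\Omega\setminus V_n\subset B_{n+c}$ for all $n$. So if $d_P(\alpha)<n$ or $d_Q(\beta)<n$, the sequence in question can be completed to a pair in $G_{n+c}$. That pair lies on the graph of $F$, and both its components have deficiency less than $n+c$. The two cases give the two inequalities.
\end{proof}

\subsection{Expectation-bounded deficiency}

A function $t$ on $\Omega$ or $\Omega\times\Omega$ with values in $[0,+\infty]$ is \emph{lower semicomputable} if the sets $\{t>r\}$ are effectively open uniformly in the rational $r$. We use a result of Levin and G\'acs (see~\cite{bghrs}): for each computable $P$ there is a lower semicomputable $t_P$ with $\int t_P\,dP\le1$ such that every lower semicomputable function with finite $P$-integral is at most a constant multiple of $t_P$. The \emph{expectation-bounded deficiency} is $\log t_P$.

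The corresponding formula is proved in \cite[Section~4.3]{bhs} by truncating a sequence of auxiliary tests for one inequality, and by making the mapping total for the other. On the graph neither step is needed: the two projections become the two partial infima of one function.

\begin{theorem}\label{th:expectation}
For $P$, $F$, $Q$ as in Theorem~\textup{\ref{th:main}} and every $\beta\in\Omega$,
$$
\log t_Q(\beta)=\inf\{\log t_P(\alpha)\mid F(\alpha)=\beta\}+O(1).
$$
\end{theorem}

\begin{proof}
Put
$$
T(\alpha,\beta)=t_P(\alpha)+t_Q(\beta)+\#\{n\ge1\mid(\alpha,\beta)\notin G_n\}.
$$
This function is lower semicomputable, and it is infinite outside the graph of $F$. By~\eqref{eq:large},
$$
\int T(\alpha,F(\alpha))\,dP(\alpha)\le 1+1+\sum_{n\ge1}2\cdot2^{-n}=4.
$$

Let $a(\alpha)=\inf_\beta T(\alpha,\beta)$ and $b(\beta)=\inf_\alpha T(\alpha,\beta)$, where both infima are over all of $\Omega$. We have $a(\alpha)>r$ if and only if, for some rational $s>r$, the sequence $\alpha$ is outside the first projection of the effectively closed set $\{T\le s\}$. So $a$ is lower semicomputable by Lemma~\ref{lem:projection}, and the same holds for $b$. For $P$-random $\alpha$, both $a(\alpha)$ and $b(F(\alpha))$ are at most $T(\alpha,F(\alpha))$. Hence $\int a\,dP\le4$ and $\int b\,dQ\le4$, and therefore $a\le Ct_P$ and $b\le Ct_Q$ for some constant $C$.

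Finally, only points of the graph contribute to the infima. So for every $P$-random $\alpha$ and every $\beta$,
$$
t_Q(F(\alpha))\le a(\alpha)\le Ct_P(\alpha)
\qquad\text{and}\qquad
\inf\{t_P(\alpha')\mid F(\alpha')=\beta\}\le b(\beta)\le Ct_Q(\beta).
$$
Taking logarithms gives the two inequalities.
\end{proof}

\end{document}
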